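# The Cost of Having No Ideal Point: Isometry-Invariant Hyperbolic Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random maps from $\mathbb H^d$ to $\mathbb H^K$, with $2\le K<d$, that are *invariant*: moving the inputs by an isometry does not change the joint distribution of the output distances. Euclidean Gaussian projections have this property and incur relative error $O(K^{-1/2})$, whereas their hyperbolic counterparts single out an ideal point or an origin. We determine the cost of making no such choice, measured by the root-mean-square error of the worst pair at distance at most $r$.

(1) For $K\le d/2$, the optimal relative error of an invariant map is $\Theta(K^{-1/2}+\min\{r^2,1\})$, with absolute constants. (2) Every invariant map has additive error $\Omega(\sqrt r)$ as $r\to\infty$, with a constant depending on the map. For each $d$, this order is attained with $K=2$. (3) If invariance is required only under a closed cocompact group of isometries, bounded additive error is possible exactly when the group fixes an ideal point.

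## 1 Introduction

Hyperbolic embeddings are a standard way to represent hierarchical data (Sarkar, 2011; Nickel and Kiela, 2017; Sala et al., 2018). Their use has created a demand for hyperbolic versions of basic Euclidean tools, including dimensionality reduction.

The simplest Euclidean reduction multiplies the data by a $K\times d$ Gaussian matrix, as in the Johnson–Lindenstrauss (JL) lemma (Johnson and Lindenstrauss, 1984). It combines two properties:

1. **Accuracy.** Each distance is preserved up to relative error $O(K^{-1/2})$, whatever the input dimension.
2. **Invariance.** The joint distribution of the output distances depends only on the input distances. The position and orientation of the data play no role.

Chami et al. (2021) argue that a hyperbolic reduction should not depend on an arbitrary location either. Their method, HoroPCA, removes the base point of earlier methods by projecting along horospheres, but the projection still depends on the ideal points at which these horospheres are centered. The hyperbolic JL lemma of Benjamini and Makarychev (2009) also uses an ideal point. One cannot remove this dependence by drawing the point at random, because no probability measure on the sphere at infinity is invariant under all isometries. This leaves open whether some other construction, perhaps a highly nonlinear one, is both accurate and invariant.

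Here, we show that there is none. For $2\le K<d$, we prove the following.

1. **Short distances.** An invariant map has relative error at least $c\,r^2(1-K/d)$ on some pair at distance at most $r\le1$. For $K\le d/2$, the optimal error is $\Theta(K^{-1/2}+r^2)$, and it is attained by a map into a flat horosphere. Thus, at these scales, an invariant map gains at most a constant factor from the curvature of its target (Theorem 4.1).
2. **Long distances.** The additive error of each invariant map grows at least like $\sqrt r$, even if the output distances are rescaled. This follows from a rigidity theorem of Mostow type (Theorem 4.3). The rate is attained in the plane, with a constant depending on $d$ and the scale (Theorem 4.4).
3. **Ideal points.** Among closed cocompact groups of isometries, those that fix an ideal point are exactly those compatible with bounded additive error (Theorem 4.5).

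The lower bounds assume no continuity or algebraic form. They do assume invariance, so they do not restrict a map fitted to one finite dataset, which can take its ideal points from the data.

## 2 Background

We recall the geometry used in the proofs. Throughout, $d,K\ge2$ and the curvature is $-1$. We write $G$ for the isometry group of $\mathbb H^d$ and $G^+$ for its orientation-preserving subgroup. Positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

### 2.1 Models of Hyperbolic Space

**Hyperboloid.** Points are future-pointing unit time-like vectors in Minkowski space $\mathbb R^{1,d}$, with $\langle x,y\rangle=-\cosh d_{\mathbb H}(x,y)$. Parallel transport along the geodesic from $x$ to $y$ is
$$P_{xy}u=u+\frac{\langle u,y\rangle}{1-\langle x,y\rangle}(x+y).\tag{1}$$

**Half-space.** Points are pairs $(v,z)\in\mathbb R^{d-1}\times(0,\infty)$, with
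$$\sinh^2\frac{d_{\mathbb H}((v,z),(v',z'))}2=\frac{|v-v'|^2+(z-z')^2}{4zz'}.\tag{2}$$
The level sets of $z$ are the horospheres centered at the ideal point $\infty$.

### 2.2 Directions and Hyperplanes

**Gromov products.** Fix an origin $o$ and identify ideal points with unit tangent vectors at $o$. The Gromov product is
$$(x|y)=\tfrac12\big(d_{\mathbb H}(o,x)+d_{\mathbb H}(o,y)-d_{\mathbb H}(x,y)\big).$$
It does not decrease when $x$ or $y$ moves radially outward, and by the law of cosines it extends continuously to distinct ideal points $p,q$. If $\theta$ is the angle between $x$ and $y$ at $o$, then
$$(p|q)=-\tfrac12\log\frac{1-p\cdot q}2,\qquad 0\le(x|y)\le-\log\sin\frac\theta2.\tag{3}$$
In particular, $\mathbb E(x|y)^2$ is bounded when the direction of $y$ is uniform and independent of $x$. The Busemann function of $p$ is $B_p(x)=d_{\mathbb H}(o,x)-2(p|x)$.

**Hyperplane coordinates.** By Crofton's formula, there is an invariant measure $\mu$ on geodesic hyperplanes such that those separating $x$ from $y$ have measure $d_{\mathbb H}(x,y)$ (Robertson, 1998). Let $\beta(x)$ be the indicator of the hyperplanes separating $x$ from $o$. Then
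$$\|\beta(x)-\beta(y)\|^2_{L^2(\mu)}=d_{\mathbb H}(x,y),\qquad\int\beta(x)\beta(y)\,d\mu=(x|y).\tag{4}$$
The second identity extends to ideal points by monotone convergence. The hyperplanes through a given ideal point form a null set, so $x_n\to p$ implies $\beta(x_n)\to\beta(p)$ almost everywhere.

### 2.3 Isotropic Random Walks

The walk $X_0=o,X_1,X_2,\dots$ takes steps of a fixed length $\ell$ in uniformly random directions. We use two properties.

**Recentering.** Up to an isometry, the parts of the walk before and after time $j$ are two independent walks from $o$. Indeed, $X_n=g_1\cdots g_no$ for independent isometries $g_i$ with a common symmetric law, and we can apply $(g_1\cdots g_j)^{-1}$.

**Drift.** The increments of $B_p(X_n)$ are independent copies of $\log(\cosh\ell-\sinh\ell\cos\theta)$, where $\theta$ is the angle between a uniform direction and a fixed one. Pairing $\theta$ with $\pi-\theta$ shows that their mean is positive. In $\mathbb H^2$ it equals $2\log\cosh(\ell/2)$.

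## 3 Generalizing Random Projections to Hyperbolic Space

We first define invariance and accuracy, and then recall what one ideal point achieves.

### 3.1 Invariant Reductions

**Definition 3.1.** A *reduction* is a random map $F:\mathbb H^d\to\mathbb H^K$, jointly measurable in the point and the randomness. Write $\rho(x,y)=d_{\mathbb H}(F(x),F(y))$. For a subgroup $H\le G$, the reduction is *$H$-invariant* if
$$[\rho(hx_i,hx_j)]_{i,j}\quad\text{and}\quad[\rho(x_i,x_j)]_{i,j}$$
have the same law for all $h\in H$ and all finite tuples $(x_i)$. It is *invariant* if $H=G$.

This differs from the base point independence of HoroPCA, in which the target subspace moves while the data and the ideal points stay fixed.

### 3.2 Error Measures

For $r\in(0,\infty]$ and a scale $\lambda>0$, define
$$\varepsilon_F(r)=\sup\Big(\mathbb E\Big|\frac{\rho(x,y)}{d_{\mathbb H}(x,y)}-1\Big|^2\Big)^{1/2},\qquad
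\eta_F(r)=\sup\mathbb E\min\Big\{1,\Big|\frac{\rho(x,y)}{d_{\mathbb H}(x,y)}-1\Big|\Big\},$$
$$\sigma_{F,\lambda}(r)=\sup\big(\mathbb E|\rho(x,y)-\lambda d_{\mathbb H}(x,y)|^2\big)^{1/2}.$$
The suprema run over pairs with $0<d_{\mathbb H}(x,y)\le r$. The truncated error satisfies $\eta_F\le\varepsilon_F$ and is insensitive to rare failures.

**Lemma 3.2.** *Let $H\le G$ be closed, and suppose $H\backslash G$ carries a $G$-invariant probability measure. Let $F$ be $H$-invariant, and let $g$ be a measurably chosen representative of an independent coset drawn from this measure. Then $x\mapsto F(gx)$ is invariant, and its three errors are at most those of $F$.*

*Proof.* For $u\in G$, write $gu=hg'$, where $h\in H$ and $g'$ is the chosen representative of its coset. Then $g'$ has the law of $g$, and conditionally on $g$ the factor $h$ does not affect the law of the output distances. The error bounds also follow by conditioning on $g$. ∎

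### 3.3 Projections with One Ideal Point

The following map is that of Benjamini and Makarychev (2009), with a Gaussian matrix. We record its symmetries and its errors.

**Proposition 3.3.** *There is a reduction that is invariant under the stabilizer of an ideal point and satisfies $\varepsilon_F(\infty),\ \sigma_{F,1}(\infty)\le CK^{-1/2}$.*

*Proof.* In the half-space model, let $F(v,z)=(Av,z)$, where $A$ is a $(K-1)\times(d-1)$ matrix of independent centered Gaussians with variance $1/(K-1)$. An isometry fixing $\infty$ has the form $(v,z)\mapsto(aOv+b,az)$ with $O$ orthogonal. Up to an isometry of the target, it replaces $A$ by $AO$, which has the same law.

Fix two points at distance $t$. Their horizontal separation is multiplied by $\chi$, where $(K-1)\chi^2$ is chi-squared with $K-1$ degrees of freedom. By (2), $\sinh(\rho/2)/\sinh(t/2)$ lies between $1$ and $\chi$. The derivative of $\log\sinh(t/2)$ is at least $\max\{1/2,1/t\}$, so
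$$|\rho/t-1|\le|\chi-1|,\qquad|\rho-t|\le2|\log\chi|.$$
Both right-hand sides have second moment $O(1/K)$. ∎

## 4 The Cost of Invariance

We now remove the ideal point. Both guarantees of Proposition 3.3 fail, for different reasons.

### 4.1 Short Distances

**Theorem 4.1.** *Let $2\le K<d$ and $0<r\le1$.*

*(a) Every invariant reduction satisfies $\eta_F(r)\ge c\,r^2(1-K/d)$.*

*(b) If $K\le d/2$, every reduction satisfies $\varepsilon_F(r)\ge cK^{-1/2}$.*

*(c) Some invariant reduction with values in a horosphere satisfies $\varepsilon_F(r)\le C(K^{-1/2}+r^2)$.*

The proof is in Appendix A, and its main content is (a). An accurate map has an approximate derivative at each point, of rank at most $K$. The absolute values of these derivatives form a nearly parallel field of symmetric matrices. Because the angles of a hyperbolic triangle sum to less than $\pi$, an invariant field of this kind must be nearly scalar. A nonzero, nearly scalar matrix has nearly full rank.

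A constant map has relative error $1$. Hence, for $2\le K\le d/2$ and all $r\in(0,\infty]$,
$$\inf_{F\text{ invariant}}\varepsilon_F(r)=\Theta\big(K^{-1/2}+\min\{r^2,1\}\big).$$
Part (a) also rules out an invariant JL lemma in its usual distributional form.

**Corollary 4.2.** *Suppose an invariant reduction preserves each distance of at most $1$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$ for each pair. Then $K\ge(1-C(\epsilon+\delta))\,d$.*

*Proof.* The hypothesis gives $\eta_F(1)\le\epsilon+\delta$. ∎

With an ideal point, $K=O(\epsilon^{-2}\log(2/\delta))$ suffices for every $d$.

### 4.2 Long Distances

Theorem 4.1 leaves room for an invariant map whose additive error is bounded by a large constant. The next result excludes this, even for $K=d-1$.

**Theorem 4.3.** *Let $d,K\ge2$ and $\lambda>0$. Suppose an invariant reduction satisfies*
$$\liminf_{r\to\infty}\frac{\sigma_{F,\lambda}(r)}{\sqrt r}=0.$$
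*Then $\lambda=1$ and $K\ge d$. Moreover, almost surely there is an isometric embedding $\iota:\mathbb H^d\to\mathbb H^K$ such that $F(X_n)$ and $\iota(X_n)$ converge to the same ideal point for almost every unit-step walk from $o$.*

The proof is in Appendix B. If $F$ distorts cross-ratios at infinity, each stretch of a long walk adds a definite amount of variance to the distance between the images of its endpoints. Sublinear variance therefore forces an exact identity for cross-ratios.

The threshold $\sqrt r$ cannot be raised, as we show in Appendix C.

**Theorem 4.4.** *For every $d\ge2$ and $\lambda>0$, there is an invariant reduction into $\mathbb H^2$ with $\sigma_{F,\lambda}(r)\le C_{d,\lambda}\sqrt r$ for all $r>0$.*

### 4.3 The Role of Ideal Points

Full invariance is more than one needs to treat all locations alike. It is enough to ask for invariance under a *cocompact* group, meaning one that can move every point into a fixed bounded set. We can say exactly which of these groups allow an accurate reduction.

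**Theorem 4.5.** *Let $H\le G$ be closed and cocompact, and let $2\le K<d$. An $H$-invariant reduction with $\sigma_{F,1}(\infty)<\infty$ exists if and only if $H$ fixes an ideal point. If $K\le d/2$, then, with absolute constants,*
$$\inf_{F\ H\text{-invariant}}\varepsilon_F(\infty)=\begin{cases}\Theta(K^{-1/2})&\text{if }H\text{ fixes an ideal point},\\ \Theta(1)&\text{otherwise.}\end{cases}$$

*Proof.* If $H$ fixes an ideal point, use Proposition 3.3 and Theorem 4.1(b).

Otherwise, let $H^+=H\cap G^+$. This group is cocompact, so it preserves no point or proper geodesic submanifold of $\mathbb H^d$. In particular, it cannot fix two ideal points. It cannot fix exactly one either, since by normality $H$ would fix that point.

A subgroup of $G^+$ with no fixed point in $\mathbb H^d$ or at infinity, and with no invariant proper geodesic submanifold, is discrete or dense (Chen and Greenberg, 1974). Thus $H^+$ is a cocompact lattice or all of $G^+$. In both cases Lemma 3.2 applies, and Theorems 4.1(a) and 4.3 give the lower bounds. A constant map gives the remaining upper bound. ∎

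**Remark 4.6.** The lower bounds include deterministic maps. A map from a closed hyperbolic $d$-manifold to a complete hyperbolic $K$-manifold, if continuous, lifts to a reduction that is invariant under a cocompact lattice. When $K\le d/2$, its error $\eta_F(1)$ is therefore bounded below by a constant independent of both manifolds and both dimensions.

## 5 Related Work

**Dimension reduction in hyperbolic space.** Principal Geodesic Analysis (Fletcher et al., 2004) projects onto subspaces through a base point, and HoroPCA (Chami et al., 2021) replaces that point with ideal points. Benjamini and Makarychev (2009) prove a JL lemma in the half-space model, and Deng et al. (2026) refine its analysis. Liu et al. (2026) give a random projection that preserves distances to a chosen origin. Each of these constructions uses a distinguished point. We are not aware of earlier bounds on the cost of doing without one.

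**Rigidity.** Theorem 4.3 belongs to the line of results that starts with Mostow (1968) and was extended to measurable cocycles in, for example, Bader et al. (2013). For a fixed group action, vanishing asymptotic variance is known to force rigidity in several settings, including deformations of Fuchsian groups (McMullen, 2008) and counting problems in hyperbolic groups (Gekhtman et al., 2022). Our theorem treats arbitrary invariant random maps and assumes no mixing. Its last step is a version of the principle that cross-ratio preserving maps come from isometric embeddings (Bourdon, 1996).

Croke and Fathi (1990) compare the energy of a map between compact manifolds with the rate at which it stretches long geodesics. Theorem 4.1(a) likewise compares a map with a totally geodesic one, with a gap that is uniform in the dimension. Lemma A.3 is a finite-distance relative of the Bochner inequality behind the local rigidity theorem of Calabi (1961).

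**Tools.** The Hilbert space representation of hyperbolic distance and the positive definite kernel used for Theorem 4.1(c) go back to Faraut and Harzallah (1974). Lemma B.2 adapts the convergence of gradients for reversible Markov chains from Kipnis and Varadhan (1986). Theorem 4.1(b) is the usual Gram matrix rank argument.

## 6 Conclusion

We showed that accuracy and invariance, which coexist in Euclidean dimensionality reduction, conflict in hyperbolic space. Under a closed cocompact symmetry group, fixing an ideal point is the only way to resolve the conflict. This gives a reason, independent of any particular algorithm, to build hyperbolic projections from ideal points.

Several questions remain. We do not know whether Theorem 4.1(a) is sharp when $K$ is close to $d$. The constant in the $\sqrt r$ lower bound depends on the map, and the one in the upper bound depends on $d$. We also do not know whether an invariant map can preserve each distance within a large constant factor, with high probability, for $K$ independent of $d$.

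## References

- H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.
- U. Bader, A. Furman and R. Sauer. Integrable measure equivalence and rigidity of hyperbolic lattices. *Invent. Math.* 194, 2013.
- I. Benjamini and Y. Makarychev. Dimension reduction for hyperbolic space. *Proc. Amer. Math. Soc.* 137, 2009.
- M. Bourdon. Sur le birapport au bord des CAT(−1)-espaces. *Publ. Math. IHÉS* 83, 1996.
- E. Calabi. On compact Riemannian manifolds with constant curvature I. *Proc. Sympos. Pure Math.* 3, 1961.
- I. Chami, A. Gu, D. Nguyen and C. Ré. HoroPCA: Hyperbolic dimensionality reduction via horospherical projections. *ICML*, 2021.
- S. S. Chen and L. Greenberg. Hyperbolic spaces. In *Contributions to Analysis*, 1974.
- C. Croke and A. Fathi. An inequality between energy and intersection. *Bull. London Math. Soc.* 22, 1990.
- C. Deng, J. Gao, K. Lu, F. Luo and C. Xin. Locality sensitive hashing in hyperbolic space. arXiv:2603.19724, 2026.
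- J. Faraut and K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier* 24, 1974.
- P. T. Fletcher, C. Lu, S. Pizer and S. Joshi. Principal geodesic analysis for the study of nonlinear statistics of shape. *IEEE Trans. Med. Imaging* 23, 2004.
- I. Gekhtman, S. Taylor and G. Tiozzo. Central limit theorems for counting measures in coarse negative curvature. *Compositio Math.* 158, 2022.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B* 30, 1968.
- C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.
- J. Liu, W. Yu, Y. Li, Y. Chen, R. Ying, M. Yang and I. King. RAP: Radial-angular random projection for hyperbolic representations. arXiv:2611.34298, 2026.
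- C. McMullen. Thermodynamics, dimension and the Weil–Petersson metric. *Invent. Math.* 173, 2008.
- J. Millson. On the first Betti number of a constant negatively curved manifold. *Ann. of Math.* 104, 1976.
- C. C. Moore. Exponential decay of correlation coefficients for geodesic flows. In *Group Representations, Ergodic Theory, Operator Algebras, and Mathematical Physics*, 1987.
- G. D. Mostow. Quasi-conformal mappings in $n$-space and the rigidity of hyperbolic space forms. *Publ. Math. IHÉS* 34, 1968.
- M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.
- G. Robertson. Crofton formulae and geodesic distance in hyperbolic spaces. *J. Lie Theory* 8, 1998.
- F. Sala, C. De Sa, A. Gu and C. Ré. Representation tradeoffs for hyperbolic embeddings. *ICML*, 2018.
- R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.

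## A Short Distances: Distortion Analysis

We prove Theorem 4.1. Appendix A.1 extracts a field of linear maps from an arbitrary reduction. Appendix A.2 shows that nearly parallel invariant fields are nearly scalar, and Appendix A.3 combines the two. Matrix norms are Frobenius norms.

### A.1 Approximate Derivatives

Write $\eta=\eta_F(r)$ and $\varepsilon=\varepsilon_F(r)$. Put $N=\lceil3/r\rceil$ and $s=1/N$, so that $r/4\le s\le r/3$.

For a unit tangent vector $v$ at $x$, let $V_x(v)$ be the unit tangent vector at $F(x)$ pointing toward $F(\exp_x(sv))$. Set $V_x(v)=0$ if these two points coincide. Given $x,y$, write $P=P_{xy}$ and $Q=P_{F(x)F(y)}$.

**Lemma A.1.** *Let $d_{\mathbb H}(x,y)\le s$, allowing $x=y$, and let $v,w$ be unit vectors at $x,y$. Then*
$$D=\langle QV_x(v),V_y(w)\rangle-\langle Pv,w\rangle$$
*satisfies $\mathbb E|D|\le C\eta$ and $\mathbb ED^2\le C\varepsilon^2$.*

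*Proof.* Consider points $a\ne a'$ and $b\ne b'$ on a hyperboloid of any dimension. The tangent vectors
$$U=a'+\langle a,a'\rangle a,\qquad W=b'+\langle b,b'\rangle b$$
point from $a$ to $a'$ and from $b$ to $b'$. By (1), the cosine of the angle between $P_{ab}U$ and $W$ is
$$\frac{\langle U,W\rangle+\langle U,b\rangle\langle W,a\rangle/(1-\langle a,b\rangle)}{\sinh d_{\mathbb H}(a,a')\,\sinh d_{\mathbb H}(b,b')}.\tag{5}$$

Write the six pairwise distances as $st_1,\dots,st_6$. Restrict $t$ to the box where all $t_i\in[0,4]$ and the two appearing in the denominator are at least $1/2$. The numerator is a smooth function of the quantities $\cosh(st_i)-1$, and it vanishes when they all vanish. After division by $s^2$, both numerator and denominator are therefore smooth in $(s,t)$ up to $s=0$, and the denominator is bounded away from zero. So (5) is Lipschitz in $t$, uniformly for $s\le1$.

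Apply this to the points $x,\exp_x(sv),y,\exp_y(sw)$, whose distances are at most $3s\le r$, and to their images. If all six distances change by at most $s/2$, the Lipschitz bound applies. Otherwise we use $|D|\le2$. In both cases,
$$|D|\le C\sum_{\text{six pairs}}\min\{1,|\rho-d_{\mathbb H}|/s\}.$$
Each summand is at most $3\min\{1,|\rho/d_{\mathbb H}-1|\}$, and it is zero for coincident points. ∎

Let $v\mapsto A_xv$ be the orthogonal projection of $V_x$ onto the linear functions, in $L^2$ of the uniform probability measure on the unit sphere. Explicitly,
$$A_xu=d\int\langle u,v\rangle V_x(v)\,dv,\qquad\int|A_xv|^2\,dv=\frac{\|A_x\|^2}d\le1.$$
The map $A_x$ has rank at most $K$.

**Lemma A.2.** *(i) If $d_{\mathbb H}(x,y)=s$, then $\mathbb E\|QA_x-A_yP\|^2\le C\eta d$.*

*(ii) If $d\ge7$, then $\mathbb E\|A_x\|^2\ge(1-C\eta)d$.*

*Proof.* (i) Orthogonal projection does not increase norms, so
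$$\frac{\|QA_x-A_yP\|^2}d\le\int|QV_x(v)-V_y(Pv)|^2\,dv\le2\int\big(1-\langle QV_x(v),V_y(Pv)\rangle\big)\,dv.$$
Now apply Lemma A.1.

(ii) Let $a_l$ be the squared $L^2$ norm of the degree-$l$ spherical harmonic component of $V_x$. Then $\sum_la_l\le1$ and $a_1=\|A_x\|^2/d$. Let $k(t)$ be the average of $\langle V_x(v),V_x(w)\rangle$ over pairs with $\langle v,w\rangle=t$. The Funk–Hecke formula and Laplace's integral for the Gegenbauer polynomials give
$$k(t)=\sum_la_lG_l(t),\qquad G_l(t)=\mathbb E_\zeta\big(t+i\sqrt{1-t^2}\,\zeta\big)^l,$$
where $\zeta$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. For $l\ge2$,
$$|G_l(1/2)|\le\mathbb E_\zeta\Big(\frac14+\frac34\zeta^2\Big)=\frac14+\frac3{4(d-1)}\le\frac38.$$
The even degrees cancel in $k(1/2)-k(-1/2)$, so this difference is at most $a_1+\frac34(1-a_1)$. By Lemma A.1, its expectation is at least $1-C\eta$. Hence $\mathbb Ea_1\ge1-4C\eta$. ∎

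### A.2 Invariant Fields and a Hyperbolic Triangle

Consider a random symmetric operator $S_x$ on each tangent space of $\mathbb H^d$. We call the field *invariant* if, for all $g\in G$ and all $x,y$, the pullback of $(S_{gx},S_{gy})$ by $g$ has the law of $(S_x,S_y)$. Write $S_x^0=S_x-(\operatorname{tr}S_x/d)I$.

**Lemma A.3.** *Let $d\ge3$, and let $S$ be an invariant field with finite second moments. If $d_{\mathbb H}(x,y)=1$, then*
$$\mathbb E\|S^0_x\|^2\le500\,\mathbb E\|S_x-P^{-1}S_yP\|^2.$$

*Proof.* By invariance, $z^2=\mathbb E\langle S_xu,n\rangle^2$ is the same for all points $x$ and all orthonormal pairs $u,n$. For uniform $u$, the averages of $|S_x^0u|^2$ and $\langle S_x^0u,u\rangle^2$ are $\|S_x^0\|^2/d$ and $2\|S_x^0\|^2/(d(d+2))$. Subtracting and dividing by $d-1$ gives
$$z^2=\frac{\mathbb E\|S^0_x\|^2}{(d-1)(d+2)}.\tag{6}$$

Put $\Delta=S_x-P^{-1}S_yP$. Again by invariance, $w^2=\mathbb E\langle\Delta u,n\rangle^2$ is the same for all unit segments $[x,y]$ and all orthonormal pairs perpendicular to the segment. Summing over such pairs in an orthonormal basis gives
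$$w^2\le\frac{\mathbb E\|\Delta\|^2}{(d-1)(d-2)}.\tag{7}$$

Now take an equilateral triangle of side $1$ in a geodesic plane. Its angle $\theta$ satisfies
$$\cos\theta=\frac{\cosh1}{1+\cosh1}>\frac35.$$
Let $n$ be a parallel unit normal field of the plane. Let $u_i$ be the inward unit normal of side $i$ within the plane, which is parallel along that side. For each endpoint $a$ of side $i$, define the random variable $Z_i^a=\langle S_au_i,n\rangle$, and let $Z_i$ be the mean of the two endpoint values. Then
$$\|Z_i\|_{L^2}\le z,\qquad\|Z_i-Z_i^a\|_{L^2}=w/2.$$

If sides $i$ and $j$ meet at $a$, then $\langle u_i,u_j\rangle=-\cos\theta$ there. Polarization gives $\mathbb EZ_i^aZ_j^a=-z^2\cos\theta$, so $\mathbb EZ_iZ_j\le-z^2\cos\theta+zw$. Therefore
$$0\le\mathbb E(Z_1+Z_2+Z_3)^2\le3z^2-6z^2\cos\theta+6zw.$$
It follows that $w\ge z/10$. Combining this with (6), (7) and $(d+2)/(d-2)\le5$ proves the lemma. ∎

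In Euclidean space $\cos\theta=1/2$, and the same argument gives no constraint.

### A.3 Proof of Theorem 4.1

**Part (a).** Suppose first that $d\le6$, and take an orthonormal basis $e_1,\dots,e_d$ at $o$. The Gram matrix of the vectors $V_o(e_i)$ is singular, so the absolute values of its entrywise differences from $I$ sum to at least $1$. Lemma A.1 gives $\eta\ge c$.

Now let $d\ge7$. By Lemma A.2(ii), either $\eta\ge c$ and we are done, or $\mathbb E\|A_x\|^2\ge d/2$. Put $S_x=|A_x|=(A_x^*A_x)^{1/2}$.

This field is invariant. Indeed, by the law of cosines, $\langle V_x(v),V_x(w)\rangle$ is a bounded Borel function of three values of $\rho$, and the entries of $A_x^*A_x$ are weighted integrals of these inner products. By Fubini's theorem, each mixed moment of the entries at $x$ and $y$ is an integral of expectations that involve finitely many values of $\rho$. These moments are unchanged by isometries, and they determine the joint law because the entries are bounded.

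The inequality of Araki and Yamagami (1981) states that $\||A|-|B|\|\le\sqrt2\,\|A-B\|$. Since $|QA_x|=S_x$ and $|A_yP|=P^{-1}S_yP$, Lemma A.2(i) gives
$$\mathbb E\|S_x-P^{-1}S_yP\|^2\le C\eta d\qquad\text{when }d_{\mathbb H}(x,y)=s.$$
Divide a unit segment into $N$ equal pieces. The triangle inequality in $L^2$ and Lemma A.3 yield
$$\mathbb E\|S_x^0\|^2\le CN^2\eta d\le C\eta d/r^2.$$

On the other hand, $S_x$ has rank at most $K$, so $(\operatorname{tr}S_x)^2\le K\|S_x\|^2$. Hence
$$\mathbb E\|S_x^0\|^2\ge(1-K/d)\,\mathbb E\|A_x\|^2\ge(1-K/d)\,d/2.$$
Comparing the two bounds proves (a).

**Part (b).** We may assume $\varepsilon\le1/10$. Let $v,w$ be independent uniform unit vectors at $o$, and let $\Sigma=\int V_o(v)V_o(v)^*\,dv$. This is a $K\times K$ matrix with $\mathbb E\operatorname{tr}\Sigma\ge1-\eta\ge0.9$, since $V_o(v)=0$ only when a distance collapses to zero. Thus
$$\mathbb E\langle V_o(v),V_o(w)\rangle^2=\mathbb E\|\Sigma\|^2\ge0.81/K,$$
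whereas $\mathbb E\langle v,w\rangle^2=1/d\le1/(2K)$. Lemma A.1 gives $C\varepsilon\ge(0.9-2^{-1/2})K^{-1/2}$.

**Part (c).** Write a hyperboloid point as $x=x_0(1,\bar x)$, with $|\bar x|<1$. The expansion
$$\frac1{\cosh d_{\mathbb H}(x,y)}=\frac1{x_0y_0}\sum_{l\ge0}(\bar x\cdot\bar y)^l$$
shows that this invariant kernel is positive semidefinite. Let $f$ consist of $K-1$ independent centered Gaussian fields with this covariance. They have continuous versions by Kolmogorov's criterion. In the half-space model, put
$$F(x)=\big(f(x)/\sqrt{K-1},\ 1\big).$$
This reduction is invariant.

For a pair at distance $t\le1$, the horizontal separation of the images is
$$R=\chi\sqrt{2-2/\cosh t}=\chi\,t\,(1+O(t^2)),$$
with $\chi$ as in Proposition 3.3. By (2), $\rho=2\sinh^{-1}(R/2)$, so $|\rho-R|\le R^3/24$. The bounds $\mathbb E(\chi-1)^2\le2/(K-1)$ and $\mathbb E\chi^6\le15$ finish the proof. ∎

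## B Long Distances: Proof of Rigidity

We prove Theorem 4.3. We construct boundary values of $F$ in Appendix B.1, derive an exact identity for them in Appendix B.2, and solve that identity in Appendix B.3.

Write $e=\rho-\lambda d_{\mathbb H}$ and $\sigma=\sigma_{F,\lambda}$. Since $\sigma$ is nondecreasing, the hypothesis implies that it is finite at every finite $r$ and that
$$\sigma(n)^2/n\to0\quad\text{along a sequence of even integers }n\to\infty.\tag{8}$$
After composing with an isometry of the target, we may assume that $F(o)$ is the origin.

Let $X,X'$ be independent unit-step walks from $o$, independent of $F$. We write $\mathbb E_{\rm w}$ for expectation over the walks with $F$ fixed. A primed function is evaluated on $X'$.

### B.1 Boundary Values

**Lemma B.1.** *Almost surely, $X_n$ and $F(X_n)$ converge to ideal points $\xi$ and $\varphi$. The point $\xi$ is uniformly distributed.*

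*Proof.* By invariance and recentering, the arrays $\rho(X_i,X_j)$ and $d_{\mathbb H}(X_i,X_j)$ are stationary. They are also subadditive and integrable. By the subadditive ergodic theorem (Kingman, 1968), $\rho(o,X_n)/n$ and $d_{\mathbb H}(o,X_n)/n$ converge almost surely. The second limit is positive by Section 2.3, and (8) shows that the first is $\lambda$ times the second.

By the Borel–Cantelli lemma, $\rho(X_n,X_{n+1})=o(n)$ almost surely. Hence $(F(X_n)|F(X_{n+1}))$ grows linearly, and by (3) the angles between consecutive images are summable. So $F(X_n)$ converges to an ideal point. The same argument applies to $X_n$, whose limit is uniform by rotational symmetry. ∎

Let $b=\beta\circ F$ be the hyperplane coordinates of the image, so that $\rho(x,y)=\|b(x)-b(y)\|^2$. Let $b_m(x)$ be the average of $b$ over the endpoint of an $m$-step walk from $x$. The next lemma lets us pass to the boundary without assuming any integrability there.

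**Lemma B.2.** *For each fixed $L$, the random vectors $b_m(X_L)-b_m(o)\in L^2(\mu)$ converge in mean square as $m\to\infty$ through even integers.*

*Proof.* By telescoping, it suffices to treat $D_m=b_m(X_i)-b_m(X_{i-1})$ for fixed $i$. Put $a_n=\mathbb E\rho(o,X_n)$ and $\delta_n=a_{n+1}-a_n$, so that $|\delta_n|\le a_1$. We have the identity
$$2\langle b(u)-b(v),b(u')-b(v')\rangle=\rho(u,v')+\rho(v,u')-\rho(u,u')-\rho(v,v').$$

Take $u,v$ to be the endpoints of $j$-step walks from $X_i,X_{i-1}$, and $u',v'$ those of $m$-step walks from the same two points, all conditionally independent. Up to isometry, the first two pairs on the right are the endpoints of a walk with $j+m+1$ steps, and the last two are the endpoints of a walk with $j+m$ steps. Invariance gives
$$\mathbb E\langle D_j,D_m\rangle=\delta_{j+m}.$$

By Cauchy–Schwarz, $\delta_{2m}^2\le\delta_{2m-2}\delta_{2m+2}$. A bounded nonnegative log-convex sequence is nonincreasing, so $\delta_{2m}$ converges. For even $j,m\to\infty$,
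$$\mathbb E\|D_j-D_m\|^2=\delta_{2j}+\delta_{2m}-2\delta_{j+m}\to0.\qquad∎$$

### B.2 From Small Variance to an Exact Identity

For fixed $F$ and a bounded function $\alpha$ of the walk, define two functions of a hyperplane:
$$T_m\alpha=\mathbb E_{\rm w}[\alpha\,b(X_m)],\qquad T\alpha=\mathbb E_{\rm w}[\alpha\,\beta(\varphi)].$$
Lemma B.1, Fubini's theorem and bounded convergence give $T_m\alpha\to T\alpha$ $\mu$-almost everywhere.

**Lemma B.3.** *For almost every $F$ and all bounded mean-zero functions $\alpha,\gamma$ of the walk, $T\alpha$ and $T\gamma$ lie in $L^2(\mu)$, and*
$$\langle T\alpha,T\gamma\rangle=\lambda\,\mathbb E_{\rm w}[\alpha\gamma'\,(\xi|\xi')].\tag{9}$$

*Proof.* Fix an even $L\ge2$, and take $n$ large in the sequence (8). Consider the martingale
$$M_i=\mathbb E[e(o,X_n)\mid F,X_1,\dots,X_i].$$
Since $d_{\mathbb H}(o,X_n)\le n$, we have $\mathbb EM_n^2\le\sigma(n)^2$. Increments over disjoint blocks are orthogonal, so some multiple $j\in[n/4,n/2]$ of $L$ satisfies
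$$\mathbb EM_{j+L}^2-\mathbb EM_j^2\le8L\,\sigma(n)^2/n.$$

Put $m=n-j$. Both $j$ and $m$ are even and tend to infinity. Define
$$W=\mathbb E[e(X_j',X_m)\mid F,X',X_1,\dots,X_L]-\mathbb E[e(X'_j,X_m)\mid F,X'].$$
The second moment of either conditional expectation is the expected product of two values of $e$, computed with two conditionally independent continuations of $X$. By recentering at time $j$ and invariance, these second moments equal $\mathbb EM_{j+L}^2$ and $\mathbb EM_j^2$. Hence $\mathbb EW^2\to0$.

Let $\alpha,\gamma$ be mean-zero functions of the first $L$ steps, bounded by $1$. Then
$$\mathbb E_{\rm w}[\alpha\gamma'\,e(X'_j,X_m)]=\mathbb E_{\rm w}[\alpha\gamma'\,W].$$
Expand both distances in $e$ using Gromov products. Terms that involve only one walk have zero expectation against $\alpha\gamma'$. By (4), we obtain
$$\big|\langle T_m\alpha,T_j\gamma\rangle-\lambda\,\mathbb E_{\rm w}[\alpha\gamma'\,(X_m|X'_j)]\big|\le\tfrac12\mathbb E_{\rm w}|W|.\tag{10}$$

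Since $\alpha$ has mean zero,
$$T_m\alpha=\mathbb E_{\rm w}\big[\alpha\,(b_{m-L}(X_L)-b_{m-L}(o))\big].$$
By Lemma B.2, we may pass to a subsequence of $n$ along which, for almost every $F$, the vectors $T_m\alpha$ and $T_j\gamma$ converge in $L^2(\mu)$ for all such $\alpha,\gamma$ simultaneously, and $\mathbb E_{\rm w}|W|\to0$. The limits must be $T\alpha$ and $T\gamma$. Also, $(X_m|X'_j)$ converges almost surely to $(\xi|\xi')$ and is bounded in $L^2$ by (3). Thus (10) gives (9) for functions of the first $L$ steps. For almost every $F$, this holds for all even $L$ at once.

For general $\alpha$, let $\alpha_L$ be its conditional expectation given the first $L$ steps. Then $\alpha_L\to\alpha$ in $L^2$, and $T\alpha_L\to T\alpha$ pointwise. Since $(\xi|\xi')$ is square-integrable, (9) applied to differences shows that $(T\alpha_L)$ is Cauchy in $L^2(\mu)$. We do the same for $\gamma$ and pass to the limit. ∎

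**Lemma B.4.** *For almost every $F$, there is a finite positive function $w$ of the walk such that, almost surely,*
$$1-\varphi\cdot\varphi'=ww'\,(1-\xi\cdot\xi')^\lambda.\tag{11}$$

*Proof.* Fix $F$ as in Lemma B.3, and let $\nu$ be the law of $\varphi$. When $\alpha=\gamma$ is the sign of the first coordinate of $\xi$, the right side of (9) is $\lambda\|\mathbb E_{\rm w}[\alpha\beta(\xi)]\|^2>0$. So $\nu$ is not a point mass.

We next check that $(\varphi|\varphi')$ is integrable. The support of $\nu$ contains two distinct points, so every set $U$ of sufficiently small diameter lies at positive distance from a set $U^*$ with $\nu(U^*)>0$. If $\nu(U)>0$, put
$$f=\mathbf 1_{\varphi\in U}/\nu(U),\qquad f^*=\mathbf 1_{\varphi\in U^*}/\nu(U^*).$$
The functions $Tf$ and $Tf^*$ are nonnegative. Their product is integrable by (3) and (4), and their difference lies in $L^2(\mu)$ by Lemma B.3. Hence $Tf\in L^2(\mu)$. Summing over a finite partition of the sphere into such sets $U$ gives
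$$\mathbb E_{\rm w}(\varphi|\varphi')=\|T1\|^2<\infty.$$

By Fubini's theorem, (9) now says that the integrable symmetric kernel
$$k=(\varphi|\varphi')-\lambda(\xi|\xi')$$
is orthogonal to all products $\alpha\gamma'$ of bounded mean-zero functions. The kernel
$$k-\mathbb E_{\rm w}[k\mid X]-\mathbb E_{\rm w}[k\mid X']+\mathbb E_{\rm w}k$$
is therefore orthogonal to all products of bounded functions, so it vanishes. Thus $k=a+a'$ for an integrable function $a$ of the walk. Exponentiating and using (3) gives (11). ∎

### B.3 Proof of Theorem 4.3

Fix $F$ as in Lemma B.4. Sample countably many independent walks, with associated values $\xi_i,\varphi_i,w_i$. Almost surely the $\xi_i$ are dense in $\mathbb S^{d-1}$, and (11) holds for every pair of these walks. By Fubini's theorem, we may also assume that it holds between each of them and almost every other walk.

The light-like vectors $y_i=(1,\varphi_i)/w_i\in\mathbb R^{1,K}$ satisfy
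$$-\langle y_i,y_j\rangle=(1-\xi_i\cdot\xi_j)^\lambda,\tag{12}$$
including when $i=j$. Every finite matrix of the form (12) therefore has rank at most $K+1$ and at most one positive eigenvalue. Both conditions are closed, so they hold for $[(1-p_i\cdot p_j)^\lambda]$ for every finite set of points $p_i\in\mathbb S^{d-1}$.

**The scale.** For four equally spaced points on a great circle, this matrix has $2^\lambda+2$ and $2^\lambda-2$ among its eigenvalues. Hence $\lambda\le1$.

The rank bound shows that the translates of $(1-\cos t)^\lambda$ span a finite-dimensional space, so this function is a trigonometric polynomial. It is nonnegative and vanishes at $0$, so it is $O(t^2)$ there. Hence $\lambda\ge1$.

**The embedding.** Choose $d+1$ of the vectors $(1,\xi_i)$ that form a basis of $\mathbb R^{1,d}$, and let $\iota$ be the linear map sending them to the corresponding $y_i$. By (12) with $\lambda=1$, this map preserves the Minkowski form. It is therefore injective, so $K\ge d$. It also preserves the future direction, so it restricts to an isometric embedding $\mathbb H^d\to\mathbb H^K$.

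For almost every walk, (11) shows that
$$u=(1,\varphi)/w-\iota(1,\xi)$$
is orthogonal to the image of $\iota$. Both terms of this difference are light-like, so $\langle u,u\rangle=0$. The orthogonal complement of the image is space-like, which forces $u=0$. Thus $\varphi=\iota(\xi)$ as ideal points. ∎

## C Long Distances: A Matching Construction

We prove Theorem 4.4. We cut $\mathbb H^d$ along disjoint hyperplanes, and then draw the resulting tree in the plane with random angles. Constants in this appendix may depend on $d$ and $\lambda$.

### C.1 Counting Walls

For every $d\ge2$, some closed orientable hyperbolic manifold $\Gamma\backslash\mathbb H^d$ contains an embedded closed totally geodesic hypersurface. For $d=2$, take a simple closed geodesic; for $d\ge3$, see Millson (1976). Its lifts form a locally finite, $\Gamma$-invariant family of disjoint hyperplanes, which we call *walls*.

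Let $g$ represent a uniformly random coset in $\Gamma\backslash G$, and let $N(x,y)$ count the walls separating $gx$ from $gy$. For each fixed $x$, the point $gx$ almost surely lies on no wall. The law of $N$ is invariant and $N$ is additive along geodesics, so
$$\mathbb EN(x,y)=\kappa\,d_{\mathbb H}(x,y)$$
for some $\kappa>0$.

**Lemma C.1.** $\operatorname{Var}N(x,y)\le C\,d_{\mathbb H}(x,y)$.

*Proof.* By cocompactness, $N$ is bounded on pairs at distance at most $1$. For these pairs,
$$\mathbb EN(x,y)^2\le C\,d_{\mathbb H}(x,y).\tag{13}$$

For longer segments, we may take $g\in\Gamma\backslash G^+$, since some reflection fixes the segment pointwise. Let $a_t$ be translation by $t$ along a geodesic through $o$. The flow $g\mapsto ga_t$ is exponentially mixing (Moore, 1987): there are $k,\theta>0$ such that, for smooth $h$ on $\Gamma\backslash G^+$ and $t\ge0$,
$$|\operatorname{Cov}(h(g),h(ga_t))|\le Ce^{-\theta t}\|h\|_{C^k}^2.$$

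Let $f(g)$ count the walls separating $go$ from $ga_1o$. Replacing $g$ by $gu$, with $u$ within a small distance $\delta$ of the identity, moves both points by $O(\delta)$. By (13) and the triangle inequality for $N$, this changes $f$ by $O(\delta^{1/2})$ in $L^2$.

Convolving $f$ with a bump of radius $\delta$ thus gives a smooth function within $O(\delta^{1/2})$ of $f$ in $L^2$, with $C^k$ norm $O(\delta^{-k})$. Therefore
$$|\operatorname{Cov}(f(g),f(ga_t))|\le C\big(\delta^{1/2}+\delta^{-2k}e^{-\theta t}\big).$$
Taking $\delta=e^{-\theta t/(2k+1)}$ for large $t$ shows that these covariances are summable over integer $t$. Finally, $N(o,a_to)$ differs from $\sum_{0\le i<\lfloor t\rfloor}f(ga_i)$ by a bounded amount, so its variance is $O(t)$ for $t\ge1$. ∎

### C.2 Proof of Theorem 4.4

The components of the complement of the walls are the vertices of a tree whose edges are the walls. Choose $\ell>0$ so that
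$$2\log\cosh(\ell/2)=\lambda/\kappa.$$

Assign an independent uniform angle to every incident vertex–edge pair. Draw the tree in $\mathbb H^2$ with edges of length $\ell$, so that the oriented angle between two edges at a vertex is the difference of their assigned angles. This determines the drawing up to isometry, and the drawing need not be injective.

Let $F_0$ send each component to its vertex and each wall to the midpoint of its edge. The group $\Gamma$ acts by automorphisms of the tree, so $F_0$ is $\Gamma$-invariant. By Lemma 3.2, $F(x)=F_0(gx)$ is invariant.

Fix $x,y$ and condition on $g$. Up to isometry, the path from $F(x)$ to $F(y)$ is an isotropic walk $Y_0=o,\dots,Y_N$ in $\mathbb H^2$ with $N=N(x,y)$ steps of length $\ell$. For any fixed ideal point $p$,
$$\rho(x,y)=B_p(Y_N)+2(p|Y_N).$$
By Section 2.3, the first term is a sum of $N$ independent bounded variables with mean $\lambda/\kappa$. The second has bounded second moment by (3), and it vanishes when $N=0$. Hence
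$$\mathbb E\big[(\rho(x,y)-\lambda N/\kappa)^2\,\big|\,g\big]\le CN.$$
Taking expectations and using Lemma C.1 gives
$$\mathbb E\big(\rho(x,y)-\lambda d_{\mathbb H}(x,y)\big)^2\le2C\,\mathbb EN+2(\lambda/\kappa)^2\operatorname{Var}N\le C'\,d_{\mathbb H}(x,y).\qquad∎$$
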